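\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\sgn{{\rm sgn}}
\def\dd{{\rm d}}
\def\1{\mbox{1\hspace{-.25em}I}}

\begin{document}

\title{On Universal Bounds for the Cram\'er-von Mises Test for Ergodic
Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
The Cram\'er-von Mises test based on the empirical distribution function of an
ergodic diffusion is not asymptotically distribution free. We ask how much its
threshold really depends on the model. If the limit of the statistic has finite
mean $m$, then its first eigenvalue $\lambda_1$ exceeds $3m/4$, and this
constant is best possible. As a consequence, the threshold $m+2.841\lambda_1$
gives a limit size between $5\%$ and $5.34\%$ for all such diffusions. We find
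the exact range of sizes at every level up to $0.19$. Among monotone trends,
$\lambda_1/m$ is smallest for the simple switching process. The statistic based
on the empirical density behaves in the opposite way: its limit can approach
any weighted chi-square law.
\end{abstract}

\section{Introduction}

Suppose that we observe a trajectory of the ergodic diffusion process
$$
\dd X_t=S(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad 0\le t\le T,
$$
with known $\sigma(\cdot)$. The basic hypothesis ${\cal H}_0$ prescribes the
trend $S(\cdot)$, and with it the invariant density $f$ and distribution
function $F$. A good example is the family of Kutoyants \cite{Kut13},
\begin{equation}
\label{fam}
S(x)=-\beta\,\sgn(x-\alpha)\,|x-\alpha|^\gamma,\qquad \sigma(x)\equiv\sigma,
\qquad \beta>0,\quad\gamma\ge0,
\end{equation}
which contains the simple switching ($\gamma=0$) and Ornstein-Uhlenbeck
($\gamma=1$) processes.

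The most direct goodness of fit test rejects ${\cal H}_0$ for large values of
$$
\Delta_T=T\int_{-\infty}^{\infty}\bigl[\hat F_T(x)-F(x)\bigr]^2\dd F(x),\qquad
\hat F_T(x)=\frac1T\int_0^T\1_{\{X_t<x\}}\,\dd t .
$$
Under ${\cal H}_0$ we have
\begin{equation}
\label{lim}
\Delta_T\Longrightarrow\Delta=\sum_{k\ge1}\lambda_k\xi_k^2,\qquad
\lambda_1\ge\lambda_2\ge\ldots,
\end{equation}
provided that the mean
\begin{equation}
\label{m}
m=\sum_{k\ge1}\lambda_k=\frac43\int_{-\infty}^{\infty}
\frac{F(x)^2\,[1-F(x)]^2}{\sigma(x)^2f(x)}\,\dd x
\end{equation}
is finite. Throughout, the $\xi_k$ are independent ${\cal N}(0,1)$ variables.
The limit size is $\varepsilon$ if the threshold solves
$\Pb\{\Delta>c_\varepsilon\}=\varepsilon$.

The numbers $\lambda_k$ depend on the model, so the test is not {\it
asymptotically distribution free} (ADF). For this reason a transformed
statistic is introduced in \cite[Section 4]{Kut13}. Some of the dependence is
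trivial: running the process twice as fast halves $\Delta$. Our question is how
large the rest can be. {\it How far is the untransformed test from being
distribution free, in the worst case over all diffusions?}

We show that it is very close. Every model with $m<\infty$ satisfies
$$
\frac34<\frac{\lambda_1}{m}<1,
$$
and neither constant can be improved (Theorem \ref{T1}). From this we obtain
the exact range of $(c_\varepsilon-m)/\lambda_1$ (Theorem \ref{T2}). For
instance, whatever $S(\cdot)$ and $\sigma(\cdot)$ are,
$$
m+2.84\,\lambda_1<c_{0.05}<m+2.95\,\lambda_1 .
$$
For constant $\sigma$ and monotone $S(\cdot)$ the constant $3/4$ rises to about
$0.828$, and the simple switching process is the only minimizer (Theorem
\ref{T3}). The extremal law of the general problem is the limit for an explicit
diffusion with $m=\infty$ (Proposition \ref{P1}). The bounds on the size extend
to regular parametric hypotheses if the parameter is estimated from half of the
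trajectory (Proposition \ref{P2}). Finally, no bounds of this kind hold for the
statistic based on the empirical density (Theorem \ref{T4}), although the two
statistics are usually treated in parallel.

For independent observations the question does not arise, since
$\lambda_k=(\pi k)^{-2}$ for every continuous $F$. The first of these
components (see Durbin and Knott \cite{DuKn}) carries the share
$6/\pi^2\approx0.61$ of the mean, which is less than for any diffusion.

For diffusions, the test based on $\Delta_T$ and the difficulty of choosing its
threshold are described by Dachian and Kutoyants \cite{DK}. The underlying
limit theory was completed by van der Vaart and van Zanten \cite{VZ}. Later
work took three directions. ADF tests were built from other statistics in
\cite{NN}, \cite{Kut13}, \cite{KK}. (The construction by weights in
\cite{Kut10} has a gap, which is pointed out in \cite{Kut13}.) Limits that are
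constant within a parametric family were found in \cite{NZ}, \cite{Kut13}. For
the switching process, Gassem \cite{Gas} obtained a Karhunen-Lo\`eve expansion
in Bessel functions. The closest result that is uniform in the model is the
inequality of Sz\'ekely and Bakirov \cite{SB} for general Gaussian quadratic
forms, which bounds $c_\varepsilon/m$ from above only. To our knowledge, the
restrictions that a diffusion places on the law of $\Delta$ have not been
studied.

\section{Preliminaries}

We work under ${\cal H}_0$ and use the standard conditions of \cite{Kut04}.

\medskip
${\cal ES}.$ {\it $S(\cdot)$ is locally bounded, $\sigma(\cdot)$ is continuous
and positive, and $xS(x)+\sigma(x)^2\le C(1+x^2)$.}

\medskip
${\cal RP}.$ {\it For $E(x)=\exp\{2\int_0^xS(y)\sigma(y)^{-2}\dd y\}$, the
function $E/\sigma^2$ is integrable and the integral of $1/E$ diverges at both
$\pm\infty$.}

\medskip
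Then $f$ is proportional to $E/\sigma^2$. We take $X_0$ with density $f$, so
that the process is stationary and $U_t=F(X_t)$ is uniform on $(0,1)$. Except
in Section 3.3 we also assume

\medskip
${\cal M}.$ {\it The integral in \eqref{m} is finite.}

\medskip
This condition is necessary and sufficient for $\sqrt T(\hat F_T-F)$ to
converge on compact sets to its usual Gaussian limit \cite[Theorem 2.9]{VZ}.

We pass to the variable $u=F(x)$ and write $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ for the scalar product and norm of $L_2[0,1]$. Put
$$
\rho(F(x))=\sigma(x)f(x),\qquad q(s)=\frac{4s^2(1-s)^2}{3\rho(s)^2},\qquad
G(u,s)=u\wedge s-us,
$$
so that the integral expression in \eqref{m} equals $\int_0^1q(s)\,\dd s$.
Introduce the {\it tents}
$$
g_s(u)=\frac{\sqrt3\,G(u,s)}{s(1-s)},\qquad g_0(u)=\sqrt3\,(1-u),\qquad
g_1(u)=\sqrt3\,u .
$$
The graph of $g_s$ is a triangle of height $\sqrt3$ with apex above $s$, and
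$s\mapsto g_s$ is continuous from $[0,1]$ to $L_2[0,1]$. With the orthonormal
functions $e_0(u)=1$ and $e_1(u)=\sqrt3\,(2u-1)$, direct integration gives
\begin{equation}
\label{cone}
\|g_s\|=1,\qquad \langle g_s,e_0\rangle=\frac{\sqrt3}2,\qquad
\langle g_s,e_1\rangle=s-\frac12 .
\end{equation}
Thus all tents make the same angle, $30^\circ$, with the constant function.
This is the equality case of Favard's inequality
$\|v\|^2\le\frac43\langle v,e_0\rangle^2$ for concave $v\ge0$ \cite{Fav}.

Let $\eta_T(u)=\sqrt T\,[\hat F_T(F^{-1}(u))-u]$, so that
$\Delta_T=\|\eta_T\|^2$. The generator of the process is
$H\mapsto(\sigma^2fH')'/(2f)$. If $H'=2G(u,F)/(\sigma^2f)$, it sends $H$ to
$\1_{\{F<u\}}-u$. The It\^o formula gives the known representation
\begin{equation}
\label{rep}
\eta_T=N_T+R_T,\qquad
N_T=-\frac1{\sqrt T}\int_0^T\sqrt{q(U_t)}\;g_{U_t}\,\dd W_t .
\end{equation}
By stationarity, and without using ${\cal M}$,
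$$
\sup_u|R_T(u)|\le\frac1{2\sqrt T}\left|\int_{X_0}^{X_T}
\frac{\dd x}{\sigma(x)^2f(x)}\right|\longrightarrow0
\quad\mbox{in probability.}
$$

For a probability measure $\nu$ on $[0,1]$ define
$$
A_\nu v=\int\langle g_s,v\rangle\,g_s\;\nu(\dd s).
$$
This operator is nonnegative and has trace one. Denote its eigenvalues by
$a_1(\nu)\ge a_2(\nu)\ge\ldots$ The {\it measure of the model} is
$\nu(\dd s)=m^{-1}q(s)\,\dd s$. It does not change if $\rho$ is multiplied by a
constant.

For this measure, $N_T$ has covariance operator $mA_\nu$ for every $T$. Expand
$N_T$ in the eigenfunctions of $A_\nu$. Any finite set of coordinates is
asymptotically normal by the central limit theorem for stochastic integrals.
The coordinates beyond the $n$-th have total variance $m\sum_{k>n}a_k(\nu)$,
which is small uniformly in $T$. Hence $\eta_T$ converges in law in $L_2[0,1]$
to a Gaussian element $\eta$, and \eqref{lim}, \eqref{m} hold with
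$$
\lambda_k=m\,a_k(\nu).
$$

The following models will show that our bounds are sharp. Let
$\rho(s)/[s(1-s)]$ be any smooth positive function on $[0,1]$. Then
$u\mapsto\int_{1/2}^u\dd s/\rho(s)$ maps $(0,1)$ onto the real line, and its
inverse $F$ has density $f=\rho(F)$. This density is invariant for
$$
\sigma\equiv1,\qquad S=\frac{f'}{2f}=\frac12\,\rho'(F).
$$
The trend is smooth and bounded, with $S(-\infty)>0>S(+\infty)$, so
${\cal ES}$, ${\cal RP}$ and ${\cal M}$ hold. We call this class of models
${\cal S}$.

\begin{lemma}
\label{L1}
The measures of the models in ${\cal S}$ form a convex, weakly dense set of
probability measures on $[0,1]$. The map $\nu\mapsto(a_k(\nu))_{k\ge1}$ is
continuous from the weak topology to $\ell_1$.
\end{lemma}
{\bf Proof.} These measures are exactly the ones with a smooth positive density
on $[0,1]$, which proves the first claim. If $\nu_n\to\nu$ weakly, the squared
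Hilbert-Schmidt norm of $A_{\nu_n}-A_\nu$ is
$$
\iint\langle g_s,g_{s'}\rangle^2\,(\nu_n-\nu)(\dd s)\,(\nu_n-\nu)(\dd s')
\longrightarrow0 .
$$
So each eigenvalue converges. The eigenvalues sum to one, and Scheff\'e's lemma
gives convergence in $\ell_1$.

\section{Almost Distribution Free Tests}

We call $p=\lambda_1/m=a_1(\nu)$ the {\it share} of the first component. The
decimal values below are numerical evaluations of explicit formulas.

\subsection{Case of an arbitrary trend}

\begin{theorem}
\label{T1}
Under conditions ${\cal ES}$, ${\cal RP}$ and ${\cal M}$ we have $3/4<p<1$.
Every number in this interval is the share of some model in ${\cal S}$.
\end{theorem}
{\bf Proof.} By \eqref{cone},
\begin{equation}
\label{34}
\langle A_\nu e_0,e_0\rangle=\int\langle g_s,e_0\rangle^2\,\nu(\dd s)=\frac34
\end{equation}
for every $\nu$, so $p\ge3/4$. Equality would make $e_0$ an eigenfunction with
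eigenvalue $3/4$. This is impossible: the measure of a model has no atoms, and
therefore
$$
(A_\nu e_0)(u)=\frac{\sqrt3}2\int g_s(u)\,\nu(\dd s)\longrightarrow0
\qquad\mbox{as }u\to0 .
$$
Distinct tents are not proportional, so $A_\nu$ has rank greater than one and
$p<1$.

Now consider two measures that do not come from models. A point mass gives the
eigenvalues $(1,0,0,\ldots)$. Let $\nu_*$ put mass $1/2$ at each of $0$ and
$1$. Since $g_0=\frac{\sqrt3}2e_0-\frac12e_1$ and
$g_1=\frac{\sqrt3}2e_0+\frac12e_1$, it gives the eigenvalues
$(\frac34,\frac14,0,\ldots)$. By Lemma \ref{L1}, the values of $p$ on
${\cal S}$ form an interval whose closure contains $3/4$ and $1$.

\bigskip

To turn this into a statement about thresholds, put
\begin{align}
Q(\theta,x)&=\Pb\bigl\{\xi_1^2+\theta(\xi_2^2-1)>x\bigr\}\nonumber\\
&=\frac2\pi\int_0^{\pi/2}\exp\left\{-\frac{x+\theta}
{2(\cos^2\omega+\theta\sin^2\omega)}\right\}\dd\omega,\qquad
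\theta\ge0,\ x>0,
\label{Q}
\end{align}
and define $z_\varepsilon$, $z_\varepsilon^*$ and $\varepsilon^*$ by
$$
Q(0,z_\varepsilon)=\varepsilon,\qquad Q(1/3,z_\varepsilon^*)=\varepsilon,
\qquad\varepsilon^*=Q(1/3,z_\varepsilon).
$$
These constants do not depend on the model, and $z_\varepsilon$ is the usual
$\chi^2_1$ threshold.
\begin{center}
\begin{tabular}{c|ccc}
$\varepsilon$ & $z_\varepsilon$ & $z_\varepsilon^*$ & $\varepsilon^*$\\ \hline
0.10 & 2.706 & 2.827 & 0.1080\\
0.05 & 3.841 & 3.949 & 0.0534\\
0.01 & 6.635 & 6.725 & 0.0105
\end{tabular}
\end{center}
Consider the test
\begin{equation}
\label{test}
\hat\psi_T=\1_{\{\Delta_T>m+(z_\varepsilon-1)\lambda_1\}} .
\end{equation}

\begin{theorem}
\label{T2}
Let ${\cal ES}$, ${\cal RP}$ and ${\cal M}$ hold, and let
$z_\varepsilon\ge5/3$, which is the case for all $\varepsilon\le0.19$. Then
$$
\varepsilon<\lim_{T\to\infty}\Ex\hat\psi_T<\varepsilon^*,\qquad\quad
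z_\varepsilon-1<\frac{c_\varepsilon-m}{\lambda_1}<z_\varepsilon^*-1 .
$$
Every point of either interval is attained by some model in ${\cal S}$.
\end{theorem}

We need a comparison lemma. Its proof uses the method of differentiating in the
weights from \cite{BDHP}, \cite{SB}.

\begin{lemma}
\label{L2}
Let $x\ge5/3$. Then $Q(\cdot,x)$ is strictly increasing on $[0,1/3]$. If
$r=(r_2,r_3,\ldots)$ is a nonnegative sequence with $|r|=\sum r_k<1/3$, then
$$
P(r,x)=\Pb\Bigl\{\xi_1^2+\sum_{k\ge2}r_k(\xi_k^2-1)>x\Bigr\}
$$
satisfies $Q(r_2,x)\le P(r,x)\le Q(|r|,x)$.
\end{lemma}
{\bf Proof.} We first recall some facts about the density $\varphi$ of
$\sum_{i\le N}b_i\xi_i^2$, where $b_i>0$. In polar coordinates, $\varphi(y)$ is
$y^{N/2-1}$ times a smooth function of $y$ and the weights. This justifies the
differentiations below. The density is unimodal \cite[Theorem 4]{SB}.
Differentiating its Laplace transform $\prod(1+2b_i\tau)^{-1/2}$ in $\tau$
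gives
$$
y\,\varphi(y)=\frac12\int_0^y\varphi(y-z)\sum_ie^{-z/(2b_i)}\,\dd z .
$$
For $N\ge3$ we evaluate this at the mode $y_0$ and obtain $y_0\le\sum b_i$.
Therefore
\begin{equation}
\label{mode}
\varphi'(y)\le0\qquad\mbox{for }y\ge\sum b_i,\quad N\ge3 .
\end{equation}

Suppose now that $r_2,\ldots,r_n$ are positive and the other $r_k$ vanish. Let
$\varphi$ be the density of $Z=\xi_1^2+\sum r_k\xi_k^2$. Let $\varphi_j$ be the
density obtained by adding to $Z$ two more independent squares with weight
$r_j$. For $k\ne j$, let $\varphi_{jk}$ be obtained by adding a further two
with weight $r_k$. Comparing Laplace transforms, we find
$$
\frac{\partial}{\partial r_j}\Pb\{Z>y\}=\varphi_j(y),\qquad
\varphi=\varphi_j+2r_j\varphi_j',\qquad
\varphi_j=\varphi_{jk}+2r_k\varphi_{jk}' .
$$
We have $P(r,x)=\Pb\{Z>y\}$ with $y=x+|r|$, and so
\begin{align*}
\frac{\partial P}{\partial r_j}&=\varphi_j(y)-\varphi(y)
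=-2r_j\,\varphi_j'(y),\\
\frac{\partial P}{\partial r_j}-\frac{\partial P}{\partial r_k}
&=\varphi_j(y)-\varphi_k(y)=-2(r_j-r_k)\,\varphi_{jk}'(y).
\end{align*}
For both $\varphi_j$ and $\varphi_{jk}$ the sum of the weights is at most
$1+3|r|\le5/3+|r|\le y$, so \eqref{mode} applies.

The first formula now shows that $P$ is nondecreasing in each $r_j$. As $P$ is
continuous in $r$ up to the boundary, this gives the lower bound and shows that
$Q(\cdot,x)$ is nondecreasing on $[0,1/3]$. The second formula shows that $P$
does not decrease when weight moves from a smaller coordinate to a larger one.
Moving all the weight to the largest coordinate gives the upper bound. Infinite
sequences are handled by truncation, because the limit law has no atoms.

By \eqref{Q}, the function $Q(\cdot,x)$ is analytic on $(0,\infty)$. Its limits
at $0$ and $\infty$ are $\Pb\{\xi_1^2>x\}$ and $\Pb\{\xi_2^2>1\}$, which
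differ. So it is not constant on any interval, and the monotonicity is strict.

\bigskip
\noindent{\bf Proof of Theorem \ref{T2}.} Put $r_k=\lambda_k/\lambda_1$. Then
$$
\Pb\{\Delta>m+(x-1)\lambda_1\}=P(r,x).
$$
Theorem \ref{T1} gives $0<r_2\le|r|=1/p-1<1/3$. By Lemma \ref{L2}, for
$x\ge5/3$,
\begin{equation}
\label{sand}
Q(0,x)<P(r,x)\le Q(1/p-1,x)<Q(1/3,x).
\end{equation}
Taking $x=z_\varepsilon$ gives both bounds on the size and the lower bound on
$c_\varepsilon$. It also shows that $z_\varepsilon^*>z_\varepsilon$. Taking
$x=z_\varepsilon^*$ gives the upper bound on $c_\varepsilon$.

The function $P(r,x)$ is continuous in $(r,x)\in\ell_1\times\mathbb{R}$ and
strictly decreasing in $x>0$. By Lemma \ref{L1}, the limit size and
$(c_\varepsilon-m)/\lambda_1$ are therefore continuous functions of $\nu$. They
equal the left endpoints of the two intervals at a point mass and the right
endpoints at $\nu_*$. The measures from ${\cal S}$ form a connected dense set,
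so all intermediate values occur.

\bigskip

There is also a bound that needs only the integral \eqref{m}:
\begin{equation}
\label{mean}
\frac{3z_\varepsilon+1}4<\frac{c_\varepsilon}{m}\le z_\varepsilon,\qquad
\varepsilon\le0.19 .
\end{equation}
For example, $3.13\,m<c_{0.05}<3.85\,m$. The left inequality follows from
Theorems \ref{T1} and \ref{T2}. The right one is due to Sz\'ekely and Bakirov
\cite{SB}, who proved that $\Pb\{\sum a_k\xi_k^2>x\}\le\Pb\{\xi_1^2>x\}$
whenever $a_k\ge0$, $\sum a_k=1$ and $x\ge1.54$.

\subsection{Case of a monotone trend}

In the family \eqref{fam} the parameters $\alpha,\beta,\sigma$ change $\rho$
only by a constant factor, so the share is a function $p(\gamma)$ of the
exponent alone. We show that its value at $\gamma=0$ is the minimum over all
monotone trends. Let $J_n,Y_n,I_n,K_n$ be the Bessel functions and let
$w_0\approx2.233$ be the only root in $(0,3)$ of
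\begin{equation}
\label{bes}
\pi\,I_1(w)\,Y_1(w)=2\,J_1(w)\,K_1(w).
\end{equation}

\begin{theorem}
\label{T3}
Let $\sigma$ be constant, let $S(\cdot)$ be nonincreasing, and let ${\cal RP}$
hold. Then ${\cal M}$ holds and
$$
p\ \ge\ p(0)=\frac{144}{7w_0^4}\approx0.828 .
$$
Equality holds only if $S(x)=-\beta\,\sgn(x-\alpha)$ a.e. for some $\alpha$ and
$\beta$. The function $p(\gamma)$ is strictly increasing on $[0,\infty)$ and
tends to $90/\pi^4\approx0.924$ as $\gamma\to\infty$.
\end{theorem}

The proof rests on the next lemma. For symmetric laws and constant $\sigma$,
its hypothesis is the kurtosis order of van Zwet \cite{Zw}.

\begin{lemma}
\label{L3}
Consider two models satisfying ${\cal M}$, with functions $\rho_0,\rho$ and
shares $p_0,p$. Suppose that $\rho_0(s)=\rho_0(1-s)$, and that
$h=\rho_0^2/\rho^2$ is nondecreasing on $(0,\frac12]$ and nonincreasing on
$[\frac12,1)$. Then $p\ge p_0$, with equality only if $h$ is constant.
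\end{lemma}
{\bf Proof.} Let $\nu_0,\nu$ be the measures of the two models. The kernel of
$A_{\nu_0}$ is nonnegative and invariant under reflection about $1/2$. Taking
the absolute value of a first eigenfunction and symmetrizing, we get a first
eigenfunction $v\ge0$ with $v(u)=v(1-u)$ and $\|v\|=1$.

Put $b(s)=\langle g_s,v\rangle=b(1-s)>0$. The equation
$p_0v=\int b(s)g_s\,\nu_0(\dd s)$ shows that $v$ is concave and tends to zero
at both ends. Hence $v$ is nondecreasing on $[0,\frac12]$ and
$$
v=\int_0^{1/2}\1_{[a,1-a]}\;\dd v(a).
$$
For $0<a<1/2$ we compute
$$
\frac2{\sqrt3}\,\langle g_s,\1_{[a,1-a]}\rangle=
\begin{cases}
\dfrac{1-2a}{1-s},& 0<s\le a,\\[3mm]
1-\dfrac{a^2}{s(1-s)},& a\le s\le\frac12 .
\end{cases}
$$
This is strictly increasing in $s$, so $b$ is strictly increasing on
$(0,\frac12]$.

The measure $\nu$ is proportional to $h\nu_0$, and $\bar h(s)=h(s)+h(1-s)$ is
nondecreasing on $(0,\frac12]$. Chebyshev's inequality for similarly ordered
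functions gives
$$
p\ge\langle A_\nu v,v\rangle
=\frac{\int_0^{1/2}b^2\,\bar h\,\dd\nu_0}{\int_0^{1/2}\bar h\,\dd\nu_0}
\ge2\int_0^{1/2}b^2\,\dd\nu_0=p_0 .
$$
The second inequality is strict unless $\bar h$ is constant. In that case both
of its nondecreasing summands are constant, and so is $h$.

\bigskip
\noindent{\bf Proof of Theorem \ref{T3}.} Since $\rho'(F(x))=2S(x)/\sigma$
a.e., the positive function $\rho$ is concave. Hence $\rho(s)/s$ is
nonincreasing and $\rho(s)/(1-s)$ is nondecreasing. The switching process with
$\beta=\sigma=1$ has
$$
\rho_0(s)=2\min(s,1-s),\qquad m=\frac13\int_0^1\max(s,1-s)^2\,\dd s=\frac7{36}.
$$
Thus $h=\rho_0^2/\rho^2$ has the monotonicity required in Lemma \ref{L3}. In
particular $h$ is bounded, so ${\cal M}$ holds. The lemma gives $p\ge p(0)$.
Equality forces $\rho$ to be proportional to $\rho_0$, and then
$S=\sigma\rho'(F)/2$ is a switching trend.

Next we find $p(0)$. A Bessel expansion for this process goes back to
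\cite{Gas}; we include the calculation for completeness. Let $v$ be the
symmetric first eigenfunction and $y(s)=\int_0^1G(u,s)v(u)\,\dd u$. Then
$$
\lambda_1v(u)=\int_0^1\frac{G(u,s)\,y(s)}{\min(s,1-s)^2}\,\dd s .
$$
On $(0,\frac12]$ we therefore have $\lambda_1u^2v''=-y$ and $y''=-v$, with
$v(0+)=0$ and $v'(\frac12)=y'(\frac12)=0$. Put $Lv=(uv')'$. Since
$(u^2v'')'=u\,(Lv)'$, the problem becomes
$$
\lambda_1L^2v=v,\qquad v(0+)=0,\qquad v'(1/2)=(Lv)'(1/2)=0 .
$$
So $v=v_++v_-$ with $Lv_\pm=\pm\lambda_1^{-1/2}v_\pm$. These are Bessel
equations of order zero in $z=2\lambda_1^{-1/4}\sqrt u$. As $z\to0$, both $K_0$
and $Y_0$ are unbounded, while $K_0+\frac\pi2Y_0\to0$. The condition $v(0+)=0$
thus leaves
$$
v_+=C_1I_0(z)+C_2K_0(z),\qquad v_-=-C_1J_0(z)+\frac\pi2\,C_2Y_0(z).
$$
The other two conditions say that $v_+'(\frac12)=v_-'(\frac12)=0$. With
$w=(4/\lambda_1)^{1/4}$ they read
$$
C_1I_1(w)=C_2K_1(w),\qquad C_1J_1(w)=\frac\pi2\,C_2Y_1(w),
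$$
so $w$ solves \eqref{bes}. Theorem \ref{T1} gives $w^4<192/7$, hence $w<3$. On
$(0,3)$ we have $J_1>0$, and by the Wronskian identities the function
$\frac\pi2Y_1/J_1-K_1/I_1$ has derivative $(J_1^{-2}+I_1^{-2})/w>0$. The root
is therefore unique, and $p(0)=(4/w_0^4)/(7/36)$.

It remains to vary $\gamma$. The invariant density for \eqref{fam} is
proportional to $\exp\{-c|x-\alpha|^{\gamma+1}\}$. The variable
$c|X_0-\alpha|^{\gamma+1}$ has the gamma law with shape
$\theta=1/(\gamma+1)\le1$. If $y_\theta$ is the quantile function of this law,
then $\rho(s)$ is proportional to $\exp\{-y_\theta(|2s-1|)\}$. By Lemma
\ref{L3}, it suffices to show that $y_\theta-y_{\theta'}$ is strictly
increasing when $\theta'<\theta\le1$. This is known \cite{SM}, and it follows
from
$$
(1-u)\,\frac{\dd y_\theta(u)}{\dd u}
=\int_0^\infty\Bigl(1+\frac z{y_\theta(u)}\Bigr)^{\theta-1}e^{-z}\,\dd z .
$$
Indeed, $y_\theta\ge y_{\theta'}$, and $(1+z/y)^{\theta-1}$ is strictly
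increasing in $\theta$ and nondecreasing in $y$.

As $\gamma\to\infty$ we have $y_\theta\downarrow0$, so $\nu$ tends to
$30s^2(1-s)^2\dd s$. For this measure $A_\nu$ is $90$ times the square of the
operator with kernel $G$, whose first eigenvalue is $\pi^{-2}$. Lemma \ref{L1}
gives $p(\gamma)\to90/\pi^4$.

\bigskip

By \eqref{sand}, for monotone trends the test \eqref{test} with
$\varepsilon=0.05$ has limit size between $0.05$ and
$Q(1/p(0)-1,z_{0.05})\approx0.051$.

\subsection{Case $m=\infty$: the extremal law}

No model with $m<\infty$ has the measure $\nu_*$. The corresponding law does
occur just beyond condition ${\cal M}$, with a different normalization. Scalar
limit theorems outside the usual central limit regime are given in \cite{Bet},
and a limit of rank one for intermittent maps was found in \cite{DDT}.

\begin{proposition}
\label{P1}
Let $\sigma\equiv1$ and $S(x)=-\dfrac{3x}{2(1+x^2)}$. Then
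$$
\frac{12}{\ln T}\,\Delta_T\Longrightarrow\frac34\,\xi_1^2+\frac14\,\xi_2^2 .
$$
\end{proposition}
{\bf Proof.} Here $f(x)=\frac12(1+x^2)^{-3/2}$ and $q(F(x))=(1+x^2)/3$. We
first show that, in probability,
\begin{equation}
\label{lln}
\frac1{T\ln T}\int_0^Tq(U_t)\,\1_{\{X_t>0\}}\,\dd t\longrightarrow\frac1{24}.
\end{equation}
Put $B=(T\ln T)^{1/4}$. The process $\frac12(1+X_t^2)^2-t$ is a local
martingale, so
$$
\Pb\Bigl\{\sup_{t\le T}|X_t|\ge B\Bigm|X_0\Bigr\}
\le\frac{(1+X_0^2)^2+2T}{B^4}\longrightarrow0 .
$$
We may therefore replace the integrand in \eqref{lln} by $\phi(X_t)$, where
$\phi=q(F)\1_{(0,B]}$. Its mean is
$$
\mu=\frac16\int_0^B\frac{\dd x}{\sqrt{1+x^2}}\sim\frac{\ln T}{24}.
$$
Let $\chi$ be the multiple of $\1_{(0,1]}$ with $\int\chi f\,\dd x=1$, and
define $H$ by
$$
f(x)H'(x)=2\int_{-\infty}^x(\phi-\mu\chi)f\,\dd y .
$$
The function $|fH'|$ vanishes outside $(0,B)$. It is at most $2\mu$ everywhere
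and at most $\frac13\ln(B/x)$ on $[1,B]$. Hence
$\int(H')^2f\,\dd x\le CB^4$ and $H(X_T)-H(X_0)=O_\Pb(\ln T)$. By the It\^o
formula,
$$
\int_0^T(\phi-\mu\chi)(X_t)\,\dd t
=H(X_T)-H(X_0)-\int_0^TH'(X_t)\,\dd W_t=O_\Pb\bigl(T\sqrt{\ln T}\bigr).
$$
Since $T^{-1}\int_0^T\chi(X_t)\,\dd t\to1$, this proves \eqref{lln}.

Consider the random measures
$$
\nu_T(\cdot)=\frac{12}{T\ln T}\int_0^Tq(U_t)\,\1_{\{U_t\in\,\cdot\,\}}\,\dd t .
$$
By \eqref{lln} and symmetry, the mass of each half of $[0,1]$ tends to $1/2$.
The mass of any compact subset of $(0,1)$ tends to zero. So $\nu_T\to\nu_*$
weakly in probability.

By \eqref{cone} and \eqref{rep}, the coordinates of $\sqrt{12/\ln T}\,N_T$
along $e_0$ and $e_1$ are stochastic integrals whose matrix of brackets tends
to ${\rm diag}(\frac34,\frac14)$. They are thus asymptotically normal with this
covariance. The projection orthogonal to $e_0$ and $e_1$ has scalar bracket
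$\int s(1-s)\,\nu_T(\dd s)\to0$, so it tends to zero by Lenglart's inequality.
Together with $R_T\to0$ this proves the claim.

\subsection{Discussion}

Identity \eqref{34} has a statistical meaning. We have
$$
\langle\eta_T,e_0\rangle=\frac1{\sqrt T}\int_0^T
\Bigl[\frac12-F(X_t)\Bigr]\dd t,
$$
which is a statistic of Wilcoxon type. In the limit its square supplies exactly
three quarters of $\Ex\Delta$, for every diffusion. The threshold is stable
because one linear statistic dominates the test.

Theorem \ref{T2} can be carried over to a composite hypothesis
$S=S(\vartheta,\cdot)$, $\vartheta\in\mathbb{R}^d$, by Durbin's half-sample
device \cite{Dur}. At the true value $\vartheta$, put
$\ell=\sigma^{-1}\partial S/\partial\vartheta$ and suppose that
${\rm I}=\int\ell\ell^\top f\,\dd x$ is finite and invertible. Let
$$
D(u)=-2\int_{-\infty}^{\infty}G(u,F(y))\,\frac{\ell(y)}{\sigma(y)}\,\dd y .
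$$
In a smooth family, Hoeffding's covariance identity gives
$D(F(x))=\partial F(\vartheta,x)/\partial\vartheta$. We assume the following
regularity.

\medskip
${\cal R}.$ {\it The functions $m(\cdot)$ and $\lambda_1(\cdot)$ are continuous
at $\vartheta$. The maximum likelihood estimator satisfies
$$
\sqrt T(\hat\vartheta_T-\vartheta)=\frac{{\rm I}^{-1}}{\sqrt T}
\int_0^T\ell(X_t)\,\dd W_t+o_\Pb(1).
$$
As $h\to0$ and $b\to0$,}
\begin{align*}
&\sup_x\bigl|F(\vartheta+h,x)-F(x)-h^\top D(F(x))\bigr|=o(|h|),\\
&\int\sup_{|h|\le b}\bigl|f(\vartheta+h,x)-f(x)\bigr|\,\dd x\longrightarrow0 .
\end{align*}
This holds, for example, for \eqref{fam} with $\gamma\ge1$ and
$\vartheta=(\alpha,\beta)$. The expansion of the estimator is given in
\cite[Section 3.1]{Kut13}, and the rest follows from the explicit density.

\begin{proposition}
\label{P2}
Let ${\cal ES}$, ${\cal RP}$, ${\cal M}$ and ${\cal R}$ hold. Evaluate $F$, $m$
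and $\lambda_1$ in the test \eqref{test} at $\hat\vartheta_{T/2}$, and compute
$\hat F_T$ from the whole trajectory. For $\varepsilon\le0.19$ the limit size
of this test lies in $(\varepsilon,\varepsilon^*)$.
\end{proposition}
{\bf Proof.} Put $Z_T=T^{-1/2}\int_0^{T/2}\ell(X_t)\,\dd W_t$. Uniformly in
$u=F(x)$,
$$
\sqrt T\bigl[\hat F_T(x)-F(\hat\vartheta_{T/2},x)\bigr]
=N_T(u)-2D(u)^\top{\rm I}^{-1}Z_T+o_\Pb(1).
$$
We have $\Ex N_T(u)^2\le3m$ and $|D(u)|^2\le3m\,{\rm tr}\,{\rm I}$, so the main
term has bounded second moment. The last part of ${\cal R}$ then lets us
integrate its square against $\dd F(x)$ instead of
$\dd F(\hat\vartheta_{T/2},x)$, with error $o_\Pb(1)$.

As in Section 2, $(N_T,Z_T)$ converges to a Gaussian pair $(\eta,Z)$, where
$\Ex ZZ^\top={\rm I}/2$ and $\Ex\,\eta(u)Z=D(u)/2$. In the covariance of
$\eta-2D^\top{\rm I}^{-1}Z$, the two cross terms give
$-2D(u)^\top{\rm I}^{-1}D(u')$ and the last term cancels them. This process
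therefore has the law of $\eta$, and Theorem \ref{T2} applies.

\bigskip

We have not determined the best constant on the left of \eqref{mean}, nor the
exact range of sizes within the monotone class. Our bounds also do not cover
the statistic of \cite[Theorem 1]{Kut13}, where the estimator uses the whole
trajectory.

\section{Tests Based on Local Time}

Let $\hat f_T$ be the empirical density, that is, the derivative of $\hat F_T$,
and put
$$
\delta_T=T\int_{-\infty}^{\infty}\bigl[\hat f_T(x)-f(x)\bigr]^2\dd F(x).
$$
For models in ${\cal S}$ its limit in distribution is (see \cite[Section
4]{Kut13})
$$
\delta=4\int_0^1\rho(u)^2\,V(u)^2\,\dd u,\qquad
V(u)=\int_0^1\frac{s-\1_{\{s>u\}}}{\rho(s)}\,\dd w(s),
$$
where $w$ is a Wiener process. Here the model places no restriction on the
shape of the limit law, up to approximation.

\begin{theorem}
\label{T4}
For any positive $b_1,\ldots,b_n$ with sum one there is a sequence of models in
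${\cal S}$ along which
$$
\frac{\delta}{\Ex\delta}\Longrightarrow\sum_{j=1}^nb_j\,\xi_j^2 .
$$
\end{theorem}
{\bf Proof.} We give the invariant density $n$ peaks, each followed by a deep
valley. Fix points $0<u_1<s_1<\ldots<u_n<s_n<1$ and positive numbers $c_j,d_j$.
Let $\mu_N$ be a sum of smooth nonnegative bumps with integrals $c_j$, whose
supports shrink to the points $u_j$ as $N\to\infty$. Define $\tau_N$ in the
same way from $d_j$ and $s_j$. All supports are disjoint and lie inside
$(0,1)$. Put $\bar\rho(s)=s(1-s)$ and
$$
\rho^2=\frac{\bar\rho^{\,2}+N\mu_N}{1+N\bar\rho^{\,2}\tau_N}.
$$
This defines a model in ${\cal S}$. Because the supports are disjoint,
$$
0\le\rho^2-N\mu_N\le\bar\rho^{\,2},\qquad
0\le\rho^{-2}-N\tau_N\le\bar\rho^{\,-2}.
$$
In law, $V=\sqrt N\,V_1+V_2$. Here $V_1$ and $V_2$ are independent and are
defined like $V$, with $1/\rho$ replaced by $\sqrt{\tau_N}$ and
$(\rho^{-2}-N\tau_N)^{1/2}$ respectively. We have
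$$
\Ex V_1(u)^2\le\sum_jd_j,\qquad
\Ex V_2(u)^2\le\frac u{1-u}+\frac{1-u}u\le\frac1{\bar\rho(u)} .
$$
It follows that
$$
\Ex\int_0^1\rho^2V_2^2\,\dd u=O(N),\qquad
\Ex\int_0^1(\rho^2-N\mu_N)\,V_1^2\,\dd u=O(1).
$$
Using the Cauchy-Schwarz inequality for the cross term, we get
$$
\Ex\left|\frac{\delta}{4N^2}-\int_0^1\mu_NV_1^2\,\dd u\right|\longrightarrow0 .
$$
On the product of the bumps at $u_j$ and $s_i$, the kernel $s-\1_{\{s>u\}}$
tends uniformly to $s_i-\1_{\{i\ge j\}}$. Hence, with convergence of the means,
$$
\frac{\delta}{4N^2}\Longrightarrow\sum_{j=1}^nc_j
\Bigl(\sum_{i=1}^n\bigl(s_i-\1_{\{i\ge j\}}\bigr)\sqrt{d_i}\;\xi_i\Bigr)^2 .
$$
Choose $d_j=\theta^{2j}$ and $c_j=b_j\theta^{-2j}$. As $s_n\to0$, the right
side tends in $L_1$ to
$\sum_jb_j\bigl(\sum_{i\ge j}\theta^{\,i-j}\xi_i\bigr)^2$. As $\theta\to0$,
this tends in $L_1$ to $\sum_jb_j\xi_j^2$. A diagonal sequence completes the
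proof.

\bigskip
{\bf Remark.} Take $n=1$, and then $b_j=1/n$ with $n$ large. The threshold of
the test based on $\delta_T$, divided by $\Ex\delta$, comes arbitrarily close
to $z_\varepsilon$ in the first case and to $1$ in the second. It thus varies
between models by a factor that is unbounded as $\varepsilon\to0$. By
\eqref{mean}, the corresponding factor for $\Delta_T$ is less than $4/3$ at
every level $\varepsilon\le0.19$.

\end{document}
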